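\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{A Central Limit Theorem for Unsupervised Tree Ensembles:\\ Densities Converge If and Only If the Splits Are Acyclic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Awaya and Ma add probability distributions on the cube by composing their tree-CDFs. We ask what the central limit theorem is for this addition. For the sum of $K$ independent random trees with learning rate $K^{-1/2}$, we prove that a limit exists in the weak topology. The behavior of the densities is decided by a directed graph on the coordinates, in which $i\to j$ when a split on $j$ can occur below a split on $i$. If the graph is acyclic and its longest path has $\ell$ edges, the densities converge in distribution in $L^2$, and the H\"older exponent of the limit is exactly $2^{-\ell-1}$. If the graph has a cycle, the densities leave every compact subset of $L^1$, the residual of a point becomes an atomless distribution, and the Kullback--Leibler loss exceeds that of the limit by a strictly positive amount. Trees with three leaves produce all of these regimes. By contrast, ordinary sums of the same trees have a Gaussian limit with exponent $1/2$ whatever the graph.
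\end{abstract}

\section{Introduction}

In regression, a large ensemble of weak random trees is well understood. The prior of Bayesian additive regression trees (BART; Chipman et al., 2010) is a sum of $K$ independent trees, each of size $K^{-1/2}$, and it tends to a Gaussian process. This limit is what keeps the prior stable when the number of trees is increased.

Awaya and Ma (2021) built additive tree ensembles for probability distributions. They attach to each tree measure a bijection of the cube, its tree-CDF, and define $G_1\oplus\cdots\oplus G_K$ by composing these maps. Equivalent maps appear in the density destructors of Inouye and Ravikumar (2018). The log-density of such a sum is again a sum of $K$ trees, but each tree is evaluated at the residual left by its predecessors. It is natural to ask whether $\oplus$ has a central limit theorem, and hence whether there is an unsupervised counterpart of the Gaussian process limit of BART.

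We answer this question for trees of bounded size with uniformly placed cuts. The answer depends on the order in which the axes can appear along a branch. There are three results.
\begin{enumerate}
\item {\it A central limit theorem.} For every law of the tree shape, the sums converge in the weak topology to a random distribution with a density. The limit depends on the random node parameters only through their variance.
\item {\it The exact smoothness.} If the axes can be ordered so that every branch respects the order, the densities converge too. The H\"older exponent of the limit is one of $1/2,1/4,\dots,2^{-d}$, and we determine which.
\item {\it Failure of convergence in every other case.} If no such order exists, the densities oscillate by a nonvanishing amount on vanishing scales. This includes the usual rule of choosing the axis at random at each node, as soon as $d\ge2$ and a tree can have two splits. Conditioning on a data set does not remove the oscillation.
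\end{enumerate}

The closest statistical results concern ordinary sums. Linero (2017) discussed the Gaussian limit of BART, Petrillo (2024) computed its covariance, and McCartan and Huang (2026) proved a functional limit theorem. Compositions of small \emph{smooth} random maps converge to stochastic flows of diffeomorphisms (Kunita, 1990), and diffusion limits of deep residual networks were studied by Peluchetti and Favaro (2020). That theory does not cover multivariate tree-CDFs, which are discontinuous.

The third result is an instance of what is called spontaneous stochasticity in the turbulence model of Kraichnan (1968). It was identified by Bernard et al.\ (1998) and made rigorous, through flows of kernels, by Le Jan and Raimond (2002, 2004). Closest in geometry is Rowan (2023), who proved anomalous diffusion for an incompressible white-in-time field made of horizontal and vertical shears, which arises as a formal limit of randomly oriented shears. Here we prove convergence of the discrete compositions themselves. The limiting field is compressible, inhomogeneous and degenerate, and our main object is the Jacobian. Roughness alone does not decide the outcome: the field has the same H\"older exponent for a graph with one edge as for a graph with a cycle. To identify the limit we use the logarithmic functional of Crippa and De Lellis (2008), combined with bounds on marginal densities as in Champagnat and Jabin (2018).

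Section~\ref{sec:main} states the results. The proofs are in Appendices~\ref{app:clt} and~\ref{app:two}.

\section{Sums of Random Tree Measures}\label{sec:main}

We first recall the addition of tree measures and specify the random trees. We then describe the limit in general, and separate the two regimes.

\subsection{Tree-CDFs and Their Addition}

Let $\Omega=(0,1)^d$ and let $\mu$ be the uniform distribution on it. A \emph{shape} is a finite binary tree in which each interior node $A$ has a label $j(A)\in\{1,\dots,d\}$. A shape and fractions $\lambda_A\in(0,1)$ determine a partition tree. The root is the cube, and a node whose side in direction $j(A)$ is $(a,b]$ is cut at $s_A=a+\lambda_A(b-a)$ into children $A_l$ and $A_r$. A tree measure $G$ is uniform within each leaf. We parametrize it by
\begin{equation}\label{eq:tilt}
G(A_l\mid A)=\lambda_A+\epsilon\,\xi_A\lambda_A(1-\lambda_A),
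\end{equation}
where the learning rate $\epsilon$ shrinks $G$ toward $\mu$. With $j=j(A)$, define
\[
h_A(x)=\1_A(x)\min\{(1-\lambda_A)(x_j-a),\ \lambda_A(b-x_j)\},\qquad
\psi_A=(1-\lambda_A)\1_{A_l}-\lambda_A\1_{A_r}.
\]
The local move at $A$ adds $\epsilon\xi_Ah_A(x)$ to the coordinate $x_j$. The \emph{tree-CDF} $\G$ applies the local moves on the branch containing $x$, starting at the deepest interior node and ending at the root.

We use the following facts from Awaya and Ma (2021, Propositions 2 and 4 and Theorem 1). The map $\G$ is a measurable bijection, and $G(B)=\mu(\G(B))$. If $G_1,G_2,\dots$ have densities $g_1,g_2,\dots$ and $\F_k=\G_k\circ\cdots\circ\G_1$, then the sum $F_k=G_1\oplus\cdots\oplus G_k$, defined by $F_k(B)=\mu(\F_k(B))$, has density
\begin{equation}\label{eq:density}
f_k(x)=\prod_{i=1}^k g_i(\F_{i-1}(x)).
\end{equation}
Here $\F_0$ is the identity, and $\F_k(x)$ is called the residual of $x$.

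\subsection{A Central Limit Theorem}

\begin{assumption}\label{ass}
The measures $G_1,\dots,G_K$, with their trees, are independent and identically distributed as follows.
\begin{enumerate}
\item The shape has a fixed law on a finite set of shapes. Every axis occurs as a label with positive probability.
\item Given the shape, all $\lambda_A$ and $\xi_A$ are independent. Each $\lambda_A$ is uniform on $(0,1)$. The $\xi_A$ have a fixed bounded law with mean zero and variance $\sigma^2>0$.
\item The learning rate is $\epsilon=K^{-1/2}$.
\end{enumerate}
\end{assumption}

We always take $K$ large, so that \eqref{eq:tilt} lies in $(0,1)$. To record possible oscillations of the residual and the density, let $\Pi_K$ be the image of $\mu$ under
\[
x\longmapsto(x,\F_K(x),f_K(x)).
\]
This is a random probability measure on $\Omega\times\Omega\times(0,\infty)$, whose points we write as $(x,u,m)$. Spaces of measures carry the weak topology, and $\Rightarrow$ denotes convergence in distribution as $K\to\infty$.

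\begin{thm}\label{thm:clt}
Under Assumption~\ref{ass}, $\Pi_K\Rightarrow\Pi$ for a random measure $\Pi=dx\,\Pi_x(du,dm)$ whose law depends only on $\sigma$ and the law of the shape. Put
\[
f_\infty(x)=\int m\,d\Pi_x,\qquad \gamma(x)=\log f_\infty(x)-\int\log m\,d\Pi_x\ \ge0 .
\]
Then $f_\infty$ is the density of a random probability measure $F_\infty$, which is not deterministic. Jointly with $\Pi_K\Rightarrow\Pi$, we have $F_K\Rightarrow F_\infty$ and, for every distribution $F^*$ with a bounded density,
\begin{equation}\label{eq:kl}
\KL(F^*\|F_K)\ \Rightarrow\ \KL(F^*\|F_\infty)+\int\gamma\,dF^* .
\end{equation}
\end{thm}

\noindent Remark: The law of $\Pi$ is determined by the diffusions in Equation~\eqref{eq:mp}. The kernel $\Pi_x$ is the limiting distribution of the residual and the density over a small neighborhood of $x$. It remains to decide when this kernel is a point mass.

\subsection{Acyclic Splitting}

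The \emph{split graph} has vertices $1,\dots,d$. For $i\ne j$, it has the edge $i\to j$ if, with positive probability, the shape contains a node labeled $j$ that has an ancestor labeled $i$. Let $\ell$ be the supremum of the numbers of edges in its directed walks. Thus $\ell\le d-1$ if the graph is acyclic, and $\ell=\infty$ otherwise.

The role of this graph has a simple heuristic explanation. Take two points at distance $r$ in direction $i$. About $rK$ of the trees cut between them. If $i\to j$, such a tree can push one point by $K^{-1/2}$ in direction $j$ without pushing the other. These pushes add up to about $\sqrt r$. Each edge therefore takes a square root of the distance, and passing from residuals to densities takes one more.

\begin{thm}\label{thm:acyclic}
Suppose that Assumption~\ref{ass} holds and $\ell<\infty$. Let $\alpha=2^{-\ell-1}$ and $\F_\infty(x)=\int u\,d\Pi_x$.
\begin{enumerate}
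\item $(\F_K,f_K)\Rightarrow(\F_\infty,f_\infty)$ in $L^2(\mu;\mathbb R^{d+1})$. In particular, $F_K\Rightarrow F_\infty$ in total variation. Almost surely, $\Pi_x$ is a point mass and $\gamma(x)=0$ for almost every $x$.
\item Almost surely, $f_\infty$ has a version that is locally H\"older continuous of every order less than $\alpha$. There is no nonempty open set on which this version is H\"older continuous of an order greater than $\alpha$.
\end{enumerate}
\end{thm}

\noindent Remark 1: Stumps, and all trees in dimension one, have $\alpha=1/2$. Three-leaf trees that split first on $i$ and then on $i+1$, with $i$ uniform on $\{1,\dots,d-1\}$, have $\alpha=2^{-d}$.

\medskip
\noindent Remark 2: The loss of smoothness comes from residualization. If every factor in \eqref{eq:density} were evaluated at $x$ itself, the logarithm of the product would have a Gaussian limit. By Lemma~\ref{lem:cov}, its increments would locally have variance of order $|x-y|$ for every law of the shape.

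\subsection{Cyclic Splitting}

Around a cycle the square root can be taken indefinitely, which suggests that arbitrarily close points end up far apart. The next theorem shows that this happens almost everywhere and with probability one.

\begin{thm}\label{thm:cyclic}
Suppose that Assumption~\ref{ass} holds and $\ell=\infty$. Almost surely, for almost every $x$, both the $u$-marginal and the $m$-marginal of $\Pi_x$ are atomless. Consequently:
\begin{enumerate}
\item $P(f_K\in\mathcal C)\to0$ for every compact set $\mathcal C\subset L^1(\mu)$. The same holds for $\F_K$ in $L^1(\mu;\mathbb R^d)$.
\item The extra loss $\int\gamma\,dF^*$ in \eqref{eq:kl} is almost surely strictly positive.
\end{enumerate}
\end{thm}

\noindent Remark: In the three-leaf example above, it is enough to give an arbitrarily small probability to a shape that splits first on $d$ and then on $1$.

\subsection{Fitting to Data}

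The dichotomy is not confined to the prior. Let $P_K$ be the law of the $K$ trees under Assumption~\ref{ass}.

\begin{cor}\label{cor:fit}
Let $P_K'$ be either of the following laws.
\begin{enumerate}
\item The posterior under the prior $P_K$, given a fixed finite sample in $\Omega$.
\item The law obtained by drawing the partitions as in Assumption~\ref{ass} and successively setting $\xi_A=\pm\sigma$ with probabilities $(1\pm\epsilon\vartheta_A)/2$. Here $\vartheta_A$ is any uniformly bounded measurable function of the data, the earlier trees and the current partition.
\end{enumerate}
If $\ell<\infty$, the laws of $f_K$ under $P'_K$ are tight in $L^1$. If $\ell=\infty$, then $P_K'(f_K\in\mathcal C)\to0$ for every compact $\mathcal C\subset L^1$.
\end{cor}

\noindent Remark: In the second case one may take $\vartheta_A$ proportional to $\hat p_A-\lambda_A$, where $\hat p_A$ is the fraction of the current residuals in $A$ that lie in $A_l$. This is unsupervised boosting on random partitions, with each update of order $1/K$ randomly rounded to one bit. The corollary concerns individual ensembles, and makes no claim about averages over many draws.

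\section{Concluding Remarks}

Sums of weak random tree measures always have a weak limit under Assumption~\ref{ass}, but their densities have a limit only when the split graph is acyclic. A prior of this kind whose draws are to be stable in total variation must therefore fix an order of the axes, as autoregressive models do. The longest path then determines the smoothness.

We have assumed bounded trees and continuously distributed cuts. Cuts restricted to a fixed grid, as in the implementation of Awaya and Ma, are not covered, and neither is greedy selection of the partitions. The smoothness of $f_\infty$ in the cyclic case and the support of the limiting prior remain open.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 89--96.
\item Awaya, N. and Ma, L. (2021). Unsupervised tree boosting for learning probability distributions. arXiv:2101.11083.
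\item Bernard, D., Gawedzki, K. and Kupiainen, A. (1998). Slow modes in passive advection. \emph{J. Stat. Phys.} 90, 519--569.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Champagnat, N. and Jabin, P.-E. (2018). Strong solutions to stochastic differential equations with rough coefficients. \emph{Ann. Probab.} 46, 1498--1541.
\item Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4, 266--298.
\item Crippa, G. and De Lellis, C. (2008). Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.} 616, 15--46.
\item Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136, 521--573.
\item Inouye, D. and Ravikumar, P. (2018). Deep density destructors. \emph{ICML}.
\item Karatzas, I. and Shreve, S. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
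\item Kraichnan, R. (1968). Small-scale structure of a scalar field convected by turbulence. \emph{Phys. Fluids} 11, 945--953.
\item Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.
\item Le Jan, Y. and Raimond, O. (2002). Integration of Brownian vector fields. \emph{Ann. Probab.} 30, 826--873.
\item Le Jan, Y. and Raimond, O. (2004). Flows, coalescence and noise. \emph{Ann. Probab.} 32, 1247--1315.
\item Linero, A. (2017). A review of tree-based Bayesian methods. \emph{Commun. Stat. Appl. Methods} 24, 543--559.
\item McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.
\item Peluchetti, S. and Favaro, S. (2020). Infinitely deep neural networks as diffusion processes. \emph{AISTATS}.
\item Petrillo, G. (2024). On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289.
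\item Rowan, K. (2023). On anomalous diffusion in the Kraichnan model and correlated-in-time variants. arXiv:2311.12147.
\end{description}}

\appendix

\section{Existence of the Limit}\label{app:clt}

Throughout, $R$ bounds the number of interior nodes of a shape, and $Q$ denotes a cube $[\delta_0,1-\delta_0]^d$ with $\delta_0\in\{1/4,1/8,\dots\}$. Positive constants $C,c$ may depend on the laws in Assumption~\ref{ass}. They may also depend on a number of points $n$, a moment order $\rho$ and the cube $Q$ when these are present. They never depend on $K$. We put
\[
w(x)=\sum_{j=1}^d\Big(\frac1{x_j}+\frac1{1-x_j}\Big).
\]

\subsection{Preparations}

The moves below a node $A$ keep a point in the same child of $A$. On that child $h_A$ is affine, with slope $\psi_A$ in direction $j(A)$. Induction up the branch therefore gives
\begin{equation}\label{eq:one}
\G(x)_j=x_j+\epsilon\sum_{A:\,j(A)=j}\xi_Ah_A(x)\prod_{\substack{B\supsetneq A\\ j(B)=j}}\big(1+\epsilon\xi_B\psi_B(x)\big),
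\qquad g(x)=\prod_A\big(1+\epsilon\xi_A\psi_A(x)\big),
\end{equation}
where the second identity is immediate from \eqref{eq:tilt}. Note that $0\le h_A(x)\le\min(x_j,1-x_j)$ for $j=j(A)$. Hence each of
\begin{equation}\label{eq:ratios}
g(x),\qquad \G(x)_j/x_j,\qquad (1-\G(x)_j)/(1-x_j)
\end{equation}
has mean one and lies within $C\epsilon$ of one.

We also need the following bound, given the shape:
\begin{equation}\label{eq:cut}
\text{each cut $s_A$ has density at most } C\{t(1-t)\}^{-1/2}\le C\{t(1-t)\}^{-1}.
\end{equation}
Indeed, $s_A$ is obtained from $\lambda_A$ by applying $t\mapsto\lambda_Bt$ or $t\mapsto1-(1-\lambda_B)(1-t)$ once for each proper ancestor $B$ with the same label. The first operation sends a density $\varphi$ to $\int_t^1\varphi(v)\,dv/v$, and the second is its mirror image. Since $\int_t^1v^{-3/2}(1-v)^{-1/2}dv=2\sqrt{(1-t)/t}$, each operation at most doubles the constant in \eqref{eq:cut}.

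\begin{lem}\label{lem:mom}
Let $U^1,\dots,U^n$ be independent, uniform on $\Omega$, and independent of the trees.
\begin{enumerate}
\item For $\rho\ge1$ and $x\in\Omega$,
\[
E\max_{k\le K}\{f_k(x)^\rho+f_k(x)^{-\rho}\}\le C,\qquad E\max_{k\le K}w(\F_k(x))^\rho\le Cw(x)^\rho .
\]
\item For $k\le K$, the vector $(\F_k(U^1),\dots,\F_k(U^n))$ has density at most $C$.
\end{enumerate}
\end{lem}

\begin{proof}
By Taylor's formula, any fixed real power of a variable in \eqref{eq:ratios} has mean at most $1+C\epsilon^2$. Thus $f_k(x)$, $\F_k(x)_j/x_j$ and $(1-\F_k(x)_j)/(1-x_j)$ are positive martingales in $k$, and their moments of any fixed real order are at most $(1+C/K)^K$. Doob's inequality, applied to them and to their reciprocals, proves part 1.

Given the tree, $\G(U^1)$ has density
\[
1/g(\G^{-1}u)=1-\epsilon\sum_A\xi_A\psi_A(\G^{-1}u)+O(\epsilon^2).
\]
By \eqref{eq:ratios}, $\psi_A(\G^{-1}u)=\psi_A(u)$ for all $A$ unless a cut on some axis $j$ lies within $C\epsilon\min(u_j,1-u_j)$ of $u_j$. By \eqref{eq:cut}, this has probability at most $C\epsilon$, uniformly in $u$. Since $E\sum_A\xi_A\psi_A(u)=0$, we obtain
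\[
E\prod_{p=1}^n 1/g(\G^{-1}u^p)\le1+C\epsilon^2.
\]
One step of the Markov chain of $n$ residuals therefore sends $\mu^{\otimes n}$ to a measure bounded by $(1+C/K)\mu^{\otimes n}$. Iteration proves part 2.
\end{proof}

Let $\mathcal H$ be the Hilbert space of families $(v_A)$ that are indexed by interior nodes and depend on the partition tree, with $\langle v,v'\rangle=\sigma^2E\sum_Av_Av'_A$. Define
\[
H_j(x)=\big(h_A(x)\1\{j(A)=j\}\big)_A,\qquad \Psi(x)=\big(\psi_A(x)\big)_A .
\]
Then $H_i(x)\perp H_j(y)$ for $i\neq j$. For $\x=(x^1,\dots,x^n)$ with $n\ge2$, let $\Gamma_j(\x)$ be the Gram matrix of $H_j(x^1),\dots,H_j(x^n)$, and let $\Lambda_j(\x)$ be its least eigenvalue. Put $\gap_i(\x)=\min_{p\ne q}|x^p_i-x^q_i|$.

\begin{lem}\label{lem:cov}
\begin{enumerate}
\item For $x,y\in\Omega$ and $z=x-y$,
\begin{align*}
\|H_j(x)-H_j(y)\|^2&\le Cz_j^2+C\{w(x)+w(y)\}\sum_{i\to j}|z_i|,\\
\|\Psi(x)-\Psi(y)\|^2&\le C\{w(x)+w(y)\}|z|.
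\end{align*}
Moreover, $\Gamma_j$ is Lipschitz on $Q^n$.
\item For $x,y\in Q$ and $m,m'>0$, we have $\|m\Psi(x)-m'\Psi(y)\|^2\ge c\min(m,m')^2|x-y|$.
\item On $Q^n$, $\Lambda_j>0$ wherever $\gap_j>0$.
\item If $i\to j$, then $\Lambda_j\ge c\,\gap_i$ on $Q^n$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:cut}, some cut on axis $i$ lies between $x_i$ and $y_i$ with probability at most $C\{w(x)+w(y)\}|z_i|$. If this happens on no axis, then $\psi_A(x)=\psi_A(y)$ for all $A$. If it happens on no axis $i$ with $i\to j$, then $|h_A(x)-h_A(y)|\le|z_j|$ whenever $j(A)=j$. The two inequalities follow because $|\psi_A|,h_A\le1$. The same argument gives $E\sum_A|h_A(x)-h_A(y)|\le C|z|$ on $Q$, so $\Gamma_j$ is Lipschitz.

For the lower bounds, fix a shape of positive probability with a node $A$ labeled $j$, and keep only the contribution of this node to the norm. Call a proper ancestor of $A$ \emph{thin} if its child leading to $A$ retains a fraction at least $1-\delta_0/(2R)$ of it. With probability at least $c$ all proper ancestors are thin, and then every side of $A$ contains $I_0=[\delta_0/2,1-\delta_0/2]$.

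For part 2, choose $j$ to maximize $|x_j-y_j|$, and say $x_j<y_j$. Given thin ancestors, $s_A$ lies between $x_j$ and $y_j$ with probability at least $|x_j-y_j|$. In that case
\[
m\psi_A(x)-m'\psi_A(y)=m(1-\lambda_A)+m'\lambda_A\ge\min(m,m').
\]

For part 3, given thin ancestors we have
\[
h_A(x^p)=\frac{\{\min(x^p_j,s_A)-a\}\{b-\max(x^p_j,s_A)\}}{b-a}.
\]
If the $x^p_j$ are distinct, $\sum_p\omega_ph_A(x^p)$ is a continuous piecewise linear function of $s_A$ whose slope jumps by $-\omega_p$ at $x^p_j$. It vanishes almost everywhere only if $\omega=0$.

For part 4, choose $A$ to have an ancestor labeled $i$, and let $B$ be the nearest one. By symmetry suppose that $A\subset B_l$. Condition on all fractions except $\lambda_B$, on the event that the other proper ancestors are thin and $\lambda_A\in[1/4,3/4]$. Then $s_B$ has density at least one on $I_0$, and
\[
h_A(x^p)=\theta_p\1\{x^p_i\le s_B\},
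\]
where $\theta_p\ge\delta_0/8$ does not depend on $s_B$. Order the points by their $i$th coordinates. The sum $\sum_p\omega_ph_A(x^p)$ equals $S_q=\sum_{p\le q}\omega_p\theta_p$ for $s_B$ in a subinterval of $I_0$ of length at least $\min(\gap_i,\delta_0/2)$. These intervals are disjoint for $q=1,\dots,n$. Finally, $\sum_qS_q^2\ge\frac14\sum_p\omega_p^2\theta_p^2\ge c|\omega|^2$.
\end{proof}

\subsection{The Motion of Finitely Many Points}

Fix $n\ge2$. Consider the process that equals $(\F_k(U^p),f_k(U^p))_{p\le n}$ at time $t=k/K$ and is linear between these times. Square brackets denote quadratic covariation.

\begin{prop}\label{prop:motion}
This process converges in distribution in $C([0,1];\mathbb R^{n(d+1)})$. The limit $(X^p,M^p)_{p\le n}$ is a continuous martingale with values in $(\Omega\times(0,\infty))^n$, and
\begin{equation}\label{eq:mp}
\begin{aligned}
d[X^p_i,X^q_j]&=\langle H_i(X^p),H_j(X^q)\rangle\,dt,\\
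d[X^p_j,M^q]&=M^q\langle H_j(X^p),\Psi(X^q)\rangle\,dt,\\
d[M^p,M^q]&=M^pM^q\langle\Psi(X^p),\Psi(X^q)\rangle\,dt .
\end{aligned}
\end{equation}
At each time $(X^1,\dots,X^n)$ has density at most $C$. These properties and the initial law determine the law of the limit.
\end{prop}

\begin{proof}
\emph{Limit points.} The discrete process is a martingale with steps bounded by $C\epsilon\{1+\max_pf_k(U^p)\}$. By Burkholder's inequality and Lemma~\ref{lem:mom}, its increments over $k$ steps have fourth moment at most $C(k/K)^2$. This gives tightness. Lemma~\ref{lem:mom} also shows that every limit point stays in $(\Omega\times(0,\infty))^n$ and satisfies the density bound.

By \eqref{eq:one}, the conditional covariance of a step is $\epsilon^2$ times the matrix in \eqref{eq:mp}, up to an error $C\epsilon^3\{1+\max_pf_k(U^p)^2\}$. That matrix is continuous by Lemma~\ref{lem:cov}, and Lemma~\ref{lem:mom} gives uniform integrability. Hence every limit point is a martingale satisfying \eqref{eq:mp}. It remains to prove uniqueness.

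\emph{A coupling.} Put $N^p=\int dM^p/M^p$, so that $M^p=\exp(N^p-[N^p]/2)$. The covariance matrix of $(X,N)$ is a bounded function of $X$. When the coordinates of $X$ are grouped by axis, its $X$-block is $\mathrm{diag}(\Gamma_1,\dots,\Gamma_d)$. Block Cholesky factorization with pseudoinverses writes the full matrix as $LL^\top$, where
\[
L=\begin{pmatrix}\mathrm{diag}(\Gamma_1^{1/2},\dots,\Gamma_d^{1/2})&0\\ *&*\end{pmatrix}
\]
is a bounded Borel function of $X$. A process with the stated properties thus gives a weak solution of $d(X,N)=L(X)\,dB$, with $B$ a Brownian motion. By the Yamada--Watanabe construction, two such solutions $(X,N)$ and $(\tilde X,\tilde N)$ can be realized with the same $B$ and the same initial value (Karatzas and Shreve, 1991, Proposition 5.4.6 and Section 5.3.D). It suffices to show that $X=\tilde X$, since then $N=\tilde N$.

\emph{The square roots.} For $\x,\tilde\x\in Q^n$, let $r=|\x-\tilde\x|$ and $\Delta_j=\Gamma_j(\x)^{1/2}-\Gamma_j(\tilde\x)^{1/2}$. The inequality of Araki and Yamagami (1981) states that
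\[
\|(S^*S)^{1/2}-(\tilde S^*\tilde S)^{1/2}\|_{\rm HS}\le\sqrt2\,\|S-\tilde S\|_{\rm HS}.
\]
Apply it to the operators $\mathbb R^n\to\mathcal H$ with columns $H_j(x^p)$ and $H_j(\tilde x^p)$. By Lemma~\ref{lem:cov}(1), $\|\Delta_j\|_{\rm HS}^2\le Cr^2$ if $j$ has no incoming edge, and $\|\Delta_j\|_{\rm HS}^2\le Cr$ in general. Next, take the Hilbert--Schmidt inner product of $\Delta_j$ with
\[
\Gamma_j(\x)-\Gamma_j(\tilde\x)=\Gamma_j(\x)^{1/2}\Delta_j+\Delta_j\Gamma_j(\tilde\x)^{1/2}.
\]
The right side contributes at least $\Lambda_j(\x)^{1/2}\|\Delta_j\|^2_{\rm HS}$. As $\Gamma_j$ is Lipschitz, we also have $\|\Delta_j\|^2_{\rm HS}\le Cr^2/\Lambda_j(\x)$.

\emph{A logarithmic estimate.} Let $r(t)=|X(t)-\tilde X(t)|$, and let $\tau$ be the first time that either process is outside $Q^n$. The Hessian of $z\mapsto\log(1+|z|^2/\delta^2)$ has norm at most $C/(\delta^2+|z|^2)$. It\^o's formula, the three bounds on $\Delta_j$ and the density bound for $X$ give
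\begin{equation}\label{eq:log}
E\log\Big(1+\frac{r(t\wedge\tau)^2}{\delta^2}\Big)\le C+C\sum_j\int_{Q^n}\min\Big\{\frac1\delta,\frac1{\Lambda_j(\x)}\Big\}\,d\x,
\end{equation}
where the sum is over those $j$ that have an incoming edge.

Fix such an edge $i\to j$ and a number $\eta>0$. On $\{\gap_j\ge\eta\}$, the function $1/\Lambda_j$ is bounded by a constant $C_\eta$, by Lemma~\ref{lem:cov}(3) and compactness. On $\{\gap_j<\eta\}$ we use $\Lambda_j\ge c\,\gap_i$. Since $i\ne j$, the two gaps depend on different coordinates. For $\delta<1/2$ the integral in \eqref{eq:log} is therefore at most $C_\eta+C\eta\log(1/\delta)$.

Divide \eqref{eq:log} by $\log(1/\delta)$, and let $\delta\to0$ and then $\eta\to0$. Fatou's lemma gives $r(t\wedge\tau)=0$ almost surely. Letting $Q$ increase to $\Omega$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

The moment measure $E\,\Pi_K^{\otimes n}$ is the law of $(U^p,\F_K(U^p),f_K(U^p))_{p\le n}$. It converges for $n\ge2$ by Proposition~\ref{prop:motion}, and hence also for $n=1$. Tightness of $E\,\Pi_K$ implies tightness of the laws of $\Pi_K$, and moment measures determine the law of a random probability measure. Thus $\Pi_K\Rightarrow\Pi$, and the first marginal of $\Pi$ is $\mu$. Equation~\eqref{eq:mp} involves only $\sigma$ and the law of the shape.

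The convergence holds jointly with that of any finite number of integrals
\begin{equation}\label{eq:test}
\int\varphi(x)\chi(u,m)\,d\Pi_K,
\end{equation}
where $\varphi$ is bounded and measurable, and $\chi$ is continuous with $|\chi|\le C(m^\rho+m^{-\rho})$. To see this, truncate $\chi$ and approximate $\varphi$ in $L^2(\mu)$ by bounded continuous functions. By Lemma~\ref{lem:mom}, the expected errors are small uniformly in $K$, and $E\int(m^\rho+m^{-\rho})\,d\Pi<\infty$ for all $\rho$. The choice $\chi=m$ shows that $f_\infty$ integrates to one and that $F_K\Rightarrow F_\infty$. The choice $\varphi=dF^*/d\mu$ and $\chi=\log m$ gives \eqref{eq:kl}.

Finally, $\int x_1\,dF_k$ is a bounded martingale in $k$, so its variance increases with $k$. Comparing $k=K$ with $k=\lfloor tK\rfloor$ and using \eqref{eq:mp}, we find
\[
\mathrm{Var}\int x_1\,dF_\infty\ \ge\ \int_0^tE\big\{U^1_1U^2_1M^1(s)M^2(s)\langle\Psi(X^1(s)),\Psi(X^2(s))\rangle\big\}\,ds,
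\]
where $U^p=X^p(0)$. The integrand is continuous in $s$, and at $s=0$ it equals $\|\int x_1\Psi(x)\,dx\|^2$. This is positive because $\int x_1\psi_A\,d\mu=-\int h_A\,d\mu<0$ when $j(A)=1$. So $F_\infty$ is not deterministic. \qed

\section{Separation of Nearby Points}\label{app:two}

\subsection{Preparations}

Take $n=2$ in Proposition~\ref{prop:motion}, and write the limit as $(X,M),(Y,M')$. Let $P_{x,y}$ be its conditional law given $X(0)=x$ and $Y(0)=y$. For almost every $(x,y)$, the process under $P_{x,y}$ is a martingale satisfying \eqref{eq:mp}. It also inherits the bounds of Lemma~\ref{lem:mom}(1), as one sees by integrating them against nonnegative continuous functions of the starting points before passing to the limit. By the density bound and Fubini's theorem, for almost every $(x,y)$,
\begin{equation}\label{eq:nostick}
P_{x,y}\big(X_j(t)\ne Y_j(t)\text{ for all $j$ and almost every }t\big)=1 .
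\end{equation}
We discard the exceptional pairs from now on.

Put $Z=X-Y$, $D=M-M'$ and
\[
W=\sup_{t\le1}\big\{w(X)+w(Y)+M+M'+1/M+1/M'\big\}.
\]
Each moment of $W$ is bounded uniformly over $(x,y)\in Q^2$. The coordinates of $Z$ are orthogonal martingales. Write $d[Z_j]=v_j\,dt$ and $d[D]=v_D\,dt$, so that
\[
v_j=\|H_j(X)-H_j(Y)\|^2,\qquad v_D=\|M\Psi(X)-M'\Psi(Y)\|^2.
\]
By Lemma~\ref{lem:cov}, there is a positive nonincreasing deterministic function $\kappa$ such that
\begin{align}
v_j&\le C\Big(Z_j^2+W\sum_{i\to j}|Z_i|\Big), & v_D&\le C(D^2+W^3|Z|),\label{eq:up}\\
v_j&\ge\kappa(W)|Z_i|\quad\text{if }i\to j, & v_D&\ge\kappa(W)|Z|.\label{eq:low}
\end{align}

Both theorems use the next lemma to pass a lower bound from one process to another. Call a family of nonnegative processes on $[0,1]$ \emph{nondegenerate} if the following holds. For each $\eta>0$ there are $t_0<1$ and $b_0>0$ such that every member, with probability at least $1-\eta$, is at least $b_0$ at almost every time in $[t_0,1]$. For families indexed by $(x,y)\in Q^2$, this property is preserved by taking square roots and by multiplying by $\kappa(W)$.

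\begin{lem}\label{lem:pos}
Consider a family of continuous processes $V\ge0$ with
\[
dV=b\,dt+dN,\qquad d[N]=\beta V\,dt,
\]
where $N$ is a local martingale and $b,\beta\ge0$ are progressively measurable. Suppose that $V(0)$, $\sup_tb$ and $\sup_t\beta$ are bounded in probability over the family. If the family of drifts $b$ is nondegenerate, so is the family $V$.
\end{lem}

\begin{proof}
Given $\eta$, choose $t_0,b_0,L$ such that, for every member, with probability at least $1-\eta$ we have $b\ge b_0$ and $\beta\le L$ almost everywhere on $[t_0,1]$. Let
\[
\tau=1\wedge\inf\Big\{t\ge t_0:\int_{t_0}^t\1\{b<b_0\text{ or }\beta>L\}\,dt'>0\Big\}.
\]
For $\delta>0$ put $s(t)=\delta+L(1-t)$ and $\phi=(\delta/s)^{b_0/L}e^{-V/s}\le1$. By It\^o's formula, the drift of $\phi$ is
\[
\phi\,\Big\{\frac{b_0-b}{s}+\Big(\frac\beta2-L\Big)\frac V{s^2}\Big\}.
\]
Thus $\phi(t\wedge\tau)$ is a supermartingale for $t\ge t_0$. Since $\phi(1)=e^{-V(1)/\delta}$,
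\[
P(V(1)\le\delta)\le\eta+e\,\Big\{\frac{\delta}{L(1-t_0)}\Big\}^{b_0/L}.
\]
Hence $1/V(1)$ is bounded in probability.

On $\{V(0)\le L\}$, stop $V$ in the same way as soon as $b+\beta$ exceeds $L$. The stopped process is a nonnegative submartingale with mean at most $2L$. Taking $L$ large shows that $\sup_tV$ is bounded in probability. So are the suprema of the coefficients $b$ and $\beta V$. It follows that $\sup_{t\ge t_1}|V(t)-V(1)|\to0$ in probability as $t_1\uparrow1$, uniformly over the family. Together with the bound on $1/V(1)$, this proves the lemma.
\end{proof}

We will often apply the lemma to the square of a continuous martingale. In that case $b$ is the derivative of the martingale's quadratic variation, and $\beta=4b$.

\subsection{Proof of Theorem~\ref{thm:acyclic}}

\emph{Upper bounds.} Let $\ell_j$ be the length of the longest path ending at $j$. For $x,y\in Q$, $r=|x-y|$ and $\rho\ge2$, we claim that
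\begin{equation}\label{eq:holder}
E_{x,y}\sup_t|Z_j|^\rho\le Cr^{\rho2^{-\ell_j}},\qquad E_{x,y}\sup_t|D|^\rho\le Cr^{\rho\alpha}.
\end{equation}
The Burkholder--Davis--Gundy inequality, \eqref{eq:up} and the Cauchy--Schwarz inequality give
\[
E_{x,y}\sup_{s\le t}|Z_j(s)|^\rho\le Cr^\rho+C\int_0^tE_{x,y}|Z_j(s)|^\rho\,ds+C\sum_{i\to j}\Big(E_{x,y}\sup_{s\le1}|Z_i(s)|^\rho\Big)^{1/2}.
\]
Since $\ell_i\le\ell_j-1$ when $i\to j$, Gronwall's inequality and induction on $\ell_j$ prove the first bound. The same argument for $D$, with $D(0)=0$ and the sum over all $i$, proves the second.

\emph{Convergence in $L^2$.} Let $\mathcal A_J$ average a function over each dyadic cube $I$ of side $2^{-J}$. By Proposition~\ref{prop:motion} and uniform integrability,
\[
\lim_{K\to\infty}E\|f_K-\mathcal A_Jf_K\|_2^2=\frac{2^{Jd}}2\sum_I\iint_{I\times I}E_{x,y}D(1)^2\,dx\,dy .
\]
For large $J$, the cubes inside $Q$ contribute at most $C2^{-2J\alpha}$. The others contribute at most $C'\mu(\Omega\setminus Q)$, where $C'$ does not depend on $Q$. So the right side tends to zero as $J\to\infty$. The same holds for $\F_K$, with $Z$ in place of $D$.

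For fixed $J$, \eqref{eq:test} gives $\mathcal A_J(\F_K,f_K)\Rightarrow\mathcal A_J(\F_\infty,f_\infty)$. Also $f_\infty\in L^2$ almost surely by Jensen's inequality, so $\mathcal A_J(\F_\infty,f_\infty)\to(\F_\infty,f_\infty)$ in $L^2$. The approximation theorem for convergence in distribution (Billingsley, 1999, Theorem 3.2) now gives $(\F_K,f_K)\Rightarrow(\F_\infty,f_\infty)$. Since $\Pi_K$ is a continuous function of $(\F_K,f_K)\in L^2$, the limit $\Pi$ is almost surely carried by a graph. This proves part 1. It also shows that, for almost every $(x,y)$, the variable $f_\infty(x)-f_\infty(y)$ has the law of $D(1)$ under $P_{x,y}$.

\emph{H\"older continuity.} For $0<s<\alpha$ and $\rho\ge2$, \eqref{eq:holder} implies
\[
E\iint_{Q^2}\frac{|f_\infty(x)-f_\infty(y)|^\rho}{|x-y|^{d+s\rho}}\,dx\,dy<\infty .
\]
The fractional Sobolev space $W^{s,\rho}(Q)$ embeds in $C^{s-d/\rho}(Q)$ when $s\rho>d$ (Di Nezza et al., 2012, Theorem 8.2). Let $s\uparrow\alpha$, $\rho\to\infty$ and $Q\uparrow\Omega$ along sequences to obtain the required version.

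\emph{Sharpness.} Choose a longest path $j_0\to j_1\to\cdots\to j_\ell$, so that $\ell_{j_k}=k$. Consider the family of starting pairs in $Q^2$ with $|x_{j_0}-y_{j_0}|\ge r/2>0$. We show by induction that the processes
\[
V_k=\big(Z_{j_k}/r^{2^{-k}}\big)^2
\]
form a nondegenerate family for each $k$.

The vertex $j_0$ has no incoming edge, so $v_{j_0}\le CZ_{j_0}^2$. Hence $Z_{j_0}=Z_{j_0}(0)\exp(N-[N]/2)$ for a martingale $N$ with $[N](1)\le C$. This settles $k=0$. For $k\ge1$, the drift of $V_k$ is $b=v_{j_k}/r^{2^{1-k}}$. By \eqref{eq:up} and \eqref{eq:holder}, $V_k(0)$ and $\sup_tb$ are bounded in probability. By \eqref{eq:low}, $b\ge\kappa(W)V_{k-1}^{1/2}$. Lemma~\ref{lem:pos} completes the induction.

In the same way, the drift of $D^2/r^{2\alpha}$ has a supremum that is bounded in probability, and it is at least $\kappa(W)V_\ell^{1/2}$. By Lemma~\ref{lem:pos}, $r^\alpha/|D(1)|$ is bounded in probability over the family. For $s>\alpha$ and $L<\infty$ it follows that
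\[
P\big(|f_\infty(x)-f_\infty(y)|\le Lr^s\big)\to0\quad\text{as }r\to0,
\]
uniformly over almost all pairs in the family. Every subcube of $Q$ contains such pairs with $r$ arbitrarily small. So $f_\infty$ is $s$-H\"older with constant $L$ on that subcube with probability zero. A union over rational subcubes, rational $s>\alpha$, integers $L$ and cubes $Q$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cyclic}}

\emph{Separation from any initial distance.} Let $S$ be the nonempty set of axes at which arbitrarily long walks start. Every $i\in S$ has an edge to some other $j\in S$. Also, if $i\to j$ and $j\in S$, then $i\in S$. Put $V=(\sum_{j\in S}Z_j^2)^{1/2}$. The second property of $S$ and \eqref{eq:up} give
\begin{equation}\label{eq:closed}
\sum_{j\in S}v_j\le CWV .
\end{equation}
Apply It\^o's formula to $(V^2+\delta^2)^{1/2}$ and let $\delta\to0$. By \eqref{eq:closed} the drifts are bounded by $CW$, so dominated convergence applies. We obtain $dV=b\,dt+dN$ and $d[N]=\beta V\,dt$, where $b=\beta=0$ on $\{V=0\}$ and otherwise
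\[
b=\frac1{2V}\sum_{j\in S}v_j\Big(1-\frac{Z_j^2}{V^2}\Big)\le CW,\qquad
\beta=\frac1{V^3}\sum_{j\in S}v_jZ_j^2\le CW .
\]

By \eqref{eq:nostick}, $V>0$ at almost every time. At such a time, let $i\in S$ maximize $|Z_i|$ and choose an edge $i\to j$ within $S$. Then $|Z_i|\ge V/\sqrt d$, and $Z_j^2\le V^2/2$ because $j\ne i$. By \eqref{eq:low},
\[
b\ge\frac{\kappa(W)}{4\sqrt d}.
\]
This bound does not involve the initial distance. Lemma~\ref{lem:pos} shows that the family $V$, indexed by $(x,y)\in Q^2$, is nondegenerate. Since $\kappa(W)V\le v_D\le CW^3$, a second application shows the same for $D^2$.

Let $O_\delta$ be the open set of pairs $((u,m),(u',m'))$ with $|u-u'|<\delta$ or $|m-m'|<\delta$. We have proved that, for almost every $(x,y)\in Q^2$,
\begin{equation}\label{eq:anti}
P_{x,y}\big\{\big((X(1),M(1)),(Y(1),M'(1))\big)\in O_\delta\big\}\le\zeta(\delta),
\end{equation}
where $\zeta$ does not depend on $(x,y)$ and $\zeta(\delta)\to0$ as $\delta\to0$.

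\emph{Passing to the diagonal.} By the identification of $E\,\Pi^{\otimes2}$ in the proof of Theorem~\ref{thm:clt}, the left side of \eqref{eq:anti} equals $E(\Pi_x\otimes\Pi_y)(O_\delta)$ for almost every $(x,y)$. Let $\Pi^J_x$ be the average of $\Pi_y$ over the dyadic cube of side $2^{-J}$ containing $x$. Apply the martingale convergence theorem to a countable convergence-determining family of test functions. It shows that $\Pi^J_x\to\Pi_x$ weakly for almost every $x$. Since $O_\delta$ is open, Fatou's lemma and \eqref{eq:anti} give
\[
E\int_Q(\Pi_x\otimes\Pi_x)(O_\delta)\,dx\le\liminf_{J\to\infty}E\int_Q(\Pi^J_x\otimes\Pi^J_x)(O_\delta)\,dx\le\zeta(\delta).
\]
Let $\delta\to0$ and then $Q\uparrow\Omega$. Almost surely, for almost every $x$,
\[
(\Pi_x\otimes\Pi_x)\{u=u'\text{ or }m=m'\}=0.
\]
Both marginals of $\Pi_x$ are therefore atomless.

\emph{Consequences.} The map sending $f\in L^1$ to the image of $\mu$ under $x\mapsto(x,f(x))$ is continuous. It sends a compact set $\mathcal C$ to a compact, hence closed, set of measures carried by graphs. The $(x,m)$-marginal of $\Pi$ lies in this set with probability zero. The portmanteau theorem gives $P(f_K\in\mathcal C)\to0$. The same argument with the $(x,u)$-marginal applies to $\F_K$.

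Finally, the logarithm is strictly concave and the $m$-marginal of $\Pi_x$ is not a point mass. So $\gamma>0$ almost everywhere, and $\int\gamma\,dF^*>0$. \qed

\subsection{Proof of Corollary~\ref{cor:fit}}

In both cases we show that $dP'_K/dP_K$ is bounded in $L^2(P_K)$. For a sample $x^1,\dots,x^n$, this ratio is $\mathcal L/E\mathcal L$ with $\mathcal L=\prod_pf_K(x^p)$. Lemma~\ref{lem:mom} and H\"older's inequality give $E\mathcal L^2\le C$ and $E\mathcal L\ge1/E\mathcal L^{-1}\ge c$.

In the second case take $P_K$ with symmetric $\xi_A=\pm\sigma$. The ratio is the product of at most $RK$ factors $1+\epsilon\vartheta_A\xi_A/\sigma$. Each has conditional second moment $1+\epsilon^2\vartheta_A^2\le1+C/K$, so the product has bounded second moment.

By the Cauchy--Schwarz inequality, $P'_K(\mathcal E)\le CP_K(\mathcal E)^{1/2}$ for every event $\mathcal E$. If $\ell<\infty$, apply this to $\{f_K\notin\mathcal C\}$ and use the tightness implied by Theorem~\ref{thm:acyclic}. If $\ell=\infty$, apply it to $\{f_K\in\mathcal C\}$ and use Theorem~\ref{thm:cyclic}. \qed

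\end{document}
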